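# Infill oracle properties for point processes whose clustering does not vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under infill asymptotics, the adaptive Lasso based on the Poisson likelihood has the oracle property when the variance of the score is of the order of the mean number of points, $\theta_n$. This condition excludes Thomas and log-Gaussian Cox processes with a fixed pair correlation function, for which the estimator is inconsistent. We remove it by including the latent field in the criterion. For fields in a countable union of smooth parametric families, we recover root-$\theta_n$ consistency, sparsity and asymptotic normality. For every continuous Gaussian field, we prove that the penalized likelihood has the oracle property, with an efficient mixed normal limit, whenever consistent estimation is possible at all. For Fourier covariates and a stationary Thomas process with known cluster scale, we obtain the rate $\theta_n^{-1/2+o(1)}$.

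*Keywords:* Cox processes, Intensity function, Adaptive Lasso, Infill asymptotics.

## 1. Introduction

Many point patterns, such as eye fixations on an image, are recorded in a window that cannot be enlarged. Collecting more data then means observing more points in the same place. A standard model relates the intensity to covariates $y$ through $\rho_n(s)=\theta_n\exp\{\psi^\top y(s)\}$, with $\theta_n\to\infty$. Coeurjolly, Cuevas-Pacheco and Descary (2020, Theorem 1), hereafter CCD, fit it by Poisson likelihood with the adaptive Lasso penalty of Zou (2006). They prove root-$\theta_n$ consistency, sparsity and a central limit theorem, in parallel with the increasing domain results of Choiruddin et al. (2018). Later work allows a diverging number of covariates (Choiruddin et al., 2023) and random tuning parameters (Coeurjolly et al., 2023).

These infill results all require the score to fluctuate at the Poisson order; see [H] in CCD, (C.4) in Choiruddin et al. (2023) and (C.3) in Coeurjolly et al. (2023). In effect, the clustering must fade as points accumulate. In the example of Choiruddin et al. (2021), the number of clusters grows like $\theta_n$. If new points fall in the same clusters instead, the variance of the score has order $\theta_n^2$. The Thomas simulations of CCD keep the mean number of clusters fixed, and their false positive rate tends to grow with the number of points.

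The aim of this paper is to restore the oracle property in that regime. The closest work we know concerns either Cox processes on growing domains (Cheng et al., 2023) or Gaussian responses on a fixed domain. In the latter case, a regression coefficient is consistently estimable when the covariate lies outside the Cameron–Martin space of the error (Bolin and Wallin, 2024; see also Datta and Stein, 2025). Here the field is seen only through a point pattern, and we need limit laws as well as consistency.

Section 2 introduces the model and two criteria, both of which reduce to that of CCD when there is no latent field. Section 3 contains the oracle theorems. Theorem 1 treats cluster-type fields and has the theorem of CCD as a special case. Theorem 2 treats all continuous Gaussian fields, under a necessary and sufficient condition. Section 4 returns to the log-convolution model of CCD and the Thomas process. Proofs are gathered in the Appendix.

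## 2. Background, model and estimation

### 2.1. Background and notation

Let $W=[0,1]^d$. Integrals of functions of $s$ are over $W$. For a point process $X_n$ on $W$, put
$$X_n(f)=\sum_{s\in X_n}f(s),\qquad \ell_n(f)=X_n(f)-\theta_n\int e^{f}.$$
The covariate $y:W\to\mathbb R^p$ is bounded, and its components are linearly independent in $L^2(W)$. The true parameter is $\psi_0=(\psi_{01}^\top,0^\top)^\top$, where $\psi_{01}\in\mathbb R^q$ has non-zero entries. Subscripts $1$, $2$ and $11$ refer to these blocks.

We write $|\cdot|$ for the Euclidean and spectral norms and $\nu_{\min}$ for the smallest eigenvalue. We fix an integer $m>d/2$ and denote by $\|\cdot\|_{-m}$ the norm dual to the Sobolev space $H^m(W)$. It is a norm on finite signed measures. The letters $K$ and $\kappa$ stand for positive constants that may change from line to line.

### 2.2. The latent field model

Let $G$ be an unobserved continuous random field that does not depend on $n$. Given $G$, we assume that $X_n$ has intensity
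$$\theta_nw,\qquad w=\exp(\psi_0^\top y+G),\tag{1}$$
and we set $M_n(f)=X_n(f)-\theta_n\int fw$. We call $X_n$ a Cox process when it is Poisson given $G$. The setting of CCD is $G=0$.

If $\mathbb Ee^{G(s)}=1$, the marginal intensity is still $\theta_n\exp(\psi_0^\top y)$, but the estimator of CCD breaks down. Suppose it is consistent for a Cox process, and that the tuning parameter of some coordinate $j\le q$ tends to zero. Passing to the limit in the optimality condition for that coordinate gives
$$\int y_je^{\psi_0^\top y}(e^G-1)=0\quad\text{almost surely}.$$
This is impossible when the pair correlation function minus one is an integrally strictly positive definite kernel, as it is for Thomas processes and Matérn log-Gaussian Cox processes.

### 2.3. Regularized estimation procedure

We let $\hat\psi$ be any maximizer of
$$Q_n=\theta_n^{-1}L_n-\sum_{j=1}^p\lambda_{n,j}|\psi_j|,\tag{2}$$
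where the $\lambda_{n,j}\ge0$ may be random and $L_n$ is one of two concave criteria.

*Cluster fields.* Suppose $G$ belongs to a family $\{G_\xi:\xi\in\Xi\}$, where $\Xi$ is a countable disjoint union of open subsets of Euclidean spaces. For instance, $\xi$ may list the positions and weights of an unknown number of parents.

Write $\mathbb R^p\times\Xi$ as an increasing union of compact sets $\mathcal K_B$, $B\in\mathbb N$. Take the smallest $B$ for which some $(\tilde\psi,\tilde\xi)\in\mathcal K_B$ satisfies
$$\big\|\theta_n^{-1}X_n-\exp(\tilde\psi^\top y+G_{\tilde\xi})\big\|_{-m}\le\theta_n^{-1/3},\tag{3}$$
and select such a pair. Writing $\dot G_\xi$ for the gradient in $\xi$, set
$$L_n(\psi,\beta)=\ell_n\big(\psi^\top y+G_{\tilde\xi}+\beta^\top\dot G_{\tilde\xi}\big).\tag{4}$$
Then (2) is an ordinary adaptive Lasso with an offset and extra unpenalized covariates. This is a form of Le Cam's one-step method (Le Cam and Yang, 2000). Selecting the order first to obtain a parametric rate is familiar from finite mixtures (Heinrich and Kahn, 2018).

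*Gaussian fields.* For a Gaussian law $\gamma$ on $C(W)$, not necessarily centred, we use the likelihood of the log-Gaussian Cox process (Møller et al., 1998):
$$L_n(\psi)=\log\int\exp\{\ell_n(\psi^\top y+g)\}\,\gamma(\mathrm dg).\tag{5}$$

## 3. Infill asymptotic results

### 3.1. Cluster fields

In this subsection, all probabilities are conditional on $G=G_\xi$. Let $z$ be the residual of $y_1=(y_j)_{j\le q}$ after orthogonal projection, in $L^2(w\,\mathrm ds)$, on the components of $\dot G_\xi$. Put
$$S_n=\theta_n\int zz^\top w,\qquad \Sigma_n=\operatorname{Var}X_n(z),\qquad a_n=\max_{j\le q}\lambda_{n,j},\qquad b_n=\min_{j>q}\lambda_{n,j}.$$
We use the following assumptions.

**[C1]** The map $\xi\mapsto G_\xi$ is twice continuously differentiable with values in $H^m(W)$.

**[C2]** The map $(\psi,\xi)\mapsto\psi^\top y+G_\xi$ is one-to-one into $L^2(W)$. At the true $\xi$, the components of $(y,\dot G_\xi)$ are linearly independent.

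**[C3]** For bounded $f$, $\operatorname{Var}X_n(f)\le K\theta_n\|f\|_2^2$. Moreover, $\liminf\nu_{\min}(\Sigma_n/\theta_n)>0$ and $\Sigma_n^{-1/2}M_n(z)\xrightarrow{d}N(0,\mathrm{Id}_q)$.

**Theorem 1.** *Assume [C1]–[C3], and let $\hat\psi$ be given by (2) and (4).*

*(i) If $a_n=O_P(\theta_n^{-1/2})$, then $\hat\psi-\psi_0=O_P(\theta_n^{-1/2})$.*

*(ii) If $a_n\sqrt{\theta_n}\to0$ and $b_n\sqrt{\theta_n}\to\infty$ in probability, then $P(\hat\psi_2=0)\to1$ and*
$$\Sigma_n^{-1/2}S_n(\hat\psi_1-\psi_{01})\xrightarrow{d}N(0,\mathrm{Id}_q).$$

When $\Xi$ is a single point and $G=0$, step (3) is unnecessary and the variance bound is used only for $f=y_j$. Theorem 1 is then the theorem of CCD. In general, the variance is controlled only given $G$, and nothing is assumed about the law of $\xi$.

For a Cox process, [C3] follows from [C2] and the Poisson central limit theorem. In that case $\Sigma_n=S_n$, and $S_n^{-1}$ is the Cramér–Rao bound of the model in which the support and the component of $\Xi$ are known. By (i), the weights $\lambda_{n,j}=\theta_n^{-3/4}/|\check\psi_j|$, with $\check\psi$ the unpenalized estimator, satisfy the conditions of (ii).

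### 3.2. Gaussian fields

Let $\mathcal H$ be the Cameron–Martin space of $\gamma$. For a weight $v$ bounded away from zero and infinity, define the matrix $I_n(v)$ by
$$u^\top I_n(v)u=\min_{h\in\mathcal H}\Big\{\theta_n\int(u^\top y-h)^2v+\|h\|_{\mathcal H}^2\Big\}.\tag{6}$$
The deterministic matrix $I_n=I_n(1)$ gives the rate. The random matrix $A_n=I_n(w)$ gives the limiting precision. Put
$$\bar a_n=\max_{j\le q}\theta_n\lambda_{n,j}(I_n^{-1})_{jj}^{1/2},\qquad \bar b_n=\min_{j>q}\theta_n\lambda_{n,j}(I_n)_{jj}^{-1/2}.\tag{7}$$
When $I_n$ has order $\theta_n$, these have the orders of $a_n\sqrt{\theta_n}$ and $b_n\sqrt{\theta_n}$. There is a single assumption.

**[G]** No function $u^\top y$ with $u\ne0$ agrees almost everywhere with an element of $\mathcal H$.

**Theorem 2.** *Let $X_n$ be a Cox process with $G\sim\gamma$, and let $\hat\psi$ be given by (2) and (5). If [G] fails, no estimator is consistent at every point of $\mathbb R^p$, and no procedure is selection consistent at every point. If [G] holds, then $\nu_{\min}(I_n)\to\infty$ and the following statements are true.*

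*(i) If $\bar a_n=O_P(1)$, then $I_n^{1/2}(\hat\psi-\psi_0)=O_P(1)$.*

*(ii) If $\bar a_n\to0$ and $\bar b_n\to\infty$ in probability, then $P(\hat\psi_2=0)\to1$ and*
$$A_{n,11}^{1/2}(\hat\psi_1-\psi_{01})=A_{n,11}^{-1/2}\nabla_1L_n(\psi_0)+o_P(1)\xrightarrow{d}N(0,\mathrm{Id}_q).$$

*(iii) Let $V_n=I_n^{-1/2}\nabla L_n(\psi_0)$ and $J_n=I_n^{-1/2}A_nI_n^{-1/2}$. Locally uniformly in $t$,*
$$L_n(\psi_0+I_n^{-1/2}t)-L_n(\psi_0)=t^\top V_n-\tfrac12t^\top J_nt+o_P(1).\tag{8}$$
*The sequence $(V_n,J_n,J_n^{-1})$ is tight, and in every limit in law $V$ is $N(0,J)$ given $J$.*

*Statements (i) and (ii) remain true if the law of $G$ is only absolutely continuous with respect to $\gamma$.*

No smoothness is required beyond continuity of the field, and different coordinates may converge at different rates. Statement (iii) is local asymptotic mixed normality in the sense of Jeganathan (1982). The expansion in (ii) is therefore that of an efficient estimator with known support. The last sentence of the theorem allows us to add to $G$ any unknown independent field with paths in $\mathcal H$.

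The theorem can be used without knowing $G$. Second differences of $L_n$ at $\hat\psi$, along the columns of $I_n^{-1/2}$, estimate $J_n$ by (8). Inequality (A.3) below shows that the resulting estimate of $A_n$ may be used to studentize. Admissible weights also always exist. With $\check\psi$ the unpenalized estimator, take $\lambda_{n,j}=\mathbf 1\{|\check\psi_j|^4\le(I_n^{-1})_{jj}\}$. By (i), with probability tending to one these weights are $0$ for $j\le q$ and $1$ for $j>q$, and $(I_n)_{jj}\le K\theta_n$.

## 4. Application to the log-convolution model

In the truncated log-convolution model of CCD, the covariates are real trigonometric polynomials without constant term. We assume this throughout the section. The field of a Thomas process is
$$e^{G(s)}=\sum_i\omega_i\exp(-\tau|s-c_i|^2),\qquad\omega_i>0,\ \tau>0,\tag{9}$$
with equal weights $\omega_i$ in the classical version.

**Theorem 3.** *Let $X_n$ be a Cox process with field (9).*

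*(i) Suppose there are finitely many parents $c_i$, at least one, with distinct first coordinates. Their number, positions and weights, and the value of $\tau$, are unknown. Then [C1]–[C3] hold, so Theorem 1 applies.*

*(ii) Suppose the parents form a stationary Poisson process on $\mathbb R^d$, the weights are equal, and $\tau$ is known. There is an estimator such that $\tilde\psi-\psi_0=O_P(\theta_n^{-1/2+\eta})$ for every $\eta>0$. Thresholding it at $\theta_n^{-1/4}$ recovers the support with probability tending to one.*

Part (i) covers Poisson parents drawn in a bounded set, given that there is at least one. In part (ii), infinitely many parents influence the window. The exponent $1/2$ cannot be improved, even when $G$ is known.

Gaussian fields can behave very differently. For a Matérn field, $\mathcal H$ is a Sobolev space and contains all trigonometric polynomials. By Theorem 2, the Fourier coefficients then cannot be estimated consistently by any method. For the squared exponential covariance, elements of $\mathcal H$ extend to real analytic functions vanishing at infinity, so [G] holds.

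## 5. Discussion

The failure of the Poisson likelihood under persistent clustering does not mean that covariate effects are lost. They can be recovered at the parametric rate when the field is determined by finitely many clusters. For Gaussian fields they can be recovered efficiently under the exact condition [G].

Several questions remain open. We keep $p$ fixed, so our results do not extend the known growth conditions on the number of covariates. Theorem 2 requires $\gamma$ to be known up to absolute continuity. Theorem 3(ii) gives no limit law and assumes that $\tau$ is known. Finally, (3) is a non-convex problem, whose computation we have not studied.

## Appendix A. Proofs

### A.1. A convexity lemma

The following lemma adapts the arguments of Pollard (1991) and Zou (2006) to matrix normalizations.

**Lemma 1.** *Let $L_n$ be random concave differentiable functions, and let $I_n$ and $A_n$ be positive definite. Suppose that $J_n=I_n^{-1/2}A_nI_n^{-1/2}$, $J_n^{-1}$ and $I_n^{-1/2}U_n$ are $O_P(1)$, and that for every $R$,*
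$$\sup_{|t|\le R}\big|I_n^{-1/2}\{\nabla L_n(\psi_0+I_n^{-1/2}t)-U_n\}+J_nt\big|=o_P(1).\tag{A.1}$$
*Here $\psi_{02}=0$, and $\psi_{01}$ is arbitrary and may be random. Define $\bar a_n,\bar b_n$ by (7).*

*If $\bar a_n=O_P(1)$, maximizers of (2) exist with probability tending to one and satisfy $I_n^{1/2}(\hat\psi-\psi_0)=O_P(1)$. If $\bar a_n\to0$ and $\bar b_n\to\infty$ in probability, then $P(\hat\psi_2=0)\to1$ and*
$$A_{n,11}^{1/2}(\hat\psi_1-\psi_{01})=A_{n,11}^{-1/2}U_{n,1}+o_P(1).$$

*Proof.* The $j$th coordinate of $I_n^{-1/2}t$ is bounded by $(I_n^{-1})_{jj}^{1/2}|t|$. Hence, uniformly on $|t|=R$,
$$\theta_n\{Q_n(\psi_0+I_n^{-1/2}t)-Q_n(\psi_0)\}\le R\big(|I_n^{-1/2}U_n|+q\bar a_n\big)-\tfrac12\nu_{\min}(J_n)R^2+o_P(1).$$
For large $R$, this is negative with probability close to one. By concavity, maximizers then exist and all lie in $|t|<R$.

It follows from (A.1) that $I_n^{-1/2}\nabla L_n(\hat\psi)=O_P(1)$, so $\partial_jL_n(\hat\psi)=O_P\{(I_n)_{jj}^{1/2}\}$. A non-zero $\hat\psi_j$ requires $|\partial_jL_n(\hat\psi)|=\theta_n\lambda_{n,j}$. Thus $\bar b_n\to\infty$ gives sparsity.

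For $j\le q$, we have $|\partial_jL_n(\hat\psi)|\le\theta_n\lambda_{n,j}$ and $(I_{n,11}^{-1})_{jj}\le(I_n^{-1})_{jj}$. Hence $I_{n,11}^{-1/2}\nabla_1L_n(\hat\psi)=o_P(1)$. Since $|I_{n,11}^{-1/2}u_1|\le|I_n^{-1/2}u|$ for every $u$, (A.1) yields
$$I_{n,11}^{-1/2}\{U_{n,1}-A_{n,11}(\hat\psi_1-\psi_{01})\}=o_P(1).$$
Multiply by $A_{n,11}^{-1/2}I_{n,11}^{1/2}=O_P(1)$ to conclude. ∎

### A.2. Proof of Theorem 1

Let $(e_i)$ be an orthonormal basis of $H^m(W)$. Since $m>d/2$, we have $\sum_i\|e_i\|_2^2<\infty$. So [C3] gives
$$\mathbb E\|M_n\|_{-m}^2=\sum_i\operatorname{Var}X_n(e_i)\le K\theta_n.\tag{A.2}$$
Choose $B_0$ with $(\psi_0,\xi)\in\mathcal K_{B_0}$. With probability tending to one, the true pair satisfies (3). Then $(\tilde\psi,\tilde\xi)\in\mathcal K_{B_0}$, and its intensity divided by $\theta_n$ is within $2\theta_n^{-1/3}$ of $w$ in $\|\cdot\|_{-m}$.

The map $(\psi,\xi)\mapsto\exp(\psi^\top y+G_\xi)$ is continuous and one-to-one on this compact set, so $(\tilde\psi,\tilde\xi)$ is consistent. Its derivative at the true pair is $u\mapsto w\,u^\top x$, with $x=(y,\dot G_\xi)$, and is injective by [C2]. Therefore $\tilde\xi-\xi=O_P(\theta_n^{-1/3})$.

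Put $\tilde x=(y,\dot G_{\tilde\xi})$ and $\beta_n=\xi-\tilde\xi$. At the point $(\psi_0,\beta_n)+\theta_n^{-1/2}t$, the argument of $\ell_n$ in (4) is
$$\log w+\theta_n^{-1/2}t^\top\tilde x+O_P(\theta_n^{-2/3}),$$
uniformly on $W$. Also $M_n(\tilde x-x)=O_P(\theta_n^{1/6})$ by (A.2) and [C1]. Uniformly for bounded $t$, the gradient of $L_n$ at this point is thus
$$M_n(x)-\theta_n^{1/2}\Big(\int xx^\top w\Big)t+O_P(\theta_n^{1/3}).$$

Apply Lemma 1 with $I_n=\theta_n\mathrm{Id}$, $A_n=\theta_n\int xx^\top w$ and $U_n=M_n(x)$, placing $\beta$ in the first block with zero penalty. This gives (i) and sparsity. Block inversion gives
$$\hat\psi_1-\psi_{01}=S_n^{-1}M_n(z)+o_P(\theta_n^{-1/2}),$$
and [C3] completes the proof. ∎

### A.3. Proof of Theorem 2

We use the following standard facts (Bogachev, 1998):

- $\mathcal H$ embeds compactly in $C(W)$, and $\mathbb Ee^{K\|G\|_\infty}<\infty$ for every $K$.
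- For an orthonormal basis $(e_i)$ of $\mathcal H$, $G=\mathbb EG+\sum_i\zeta_ie_i$ almost surely in $C(W)$, with independent standard normal $\zeta_i$.
- The Kullback–Leibler divergence between $\gamma$ and its translate by $h\in\mathcal H$ is $\|h\|_{\mathcal H}^2/2$ in both directions.

Recall also that bounded divergences in both directions imply mutual contiguity.

Definition (6) shows that $e^{-\eta}I_n(v)\le I_n(v')\le e^{\eta}I_n(v)$ for $\eta=\|\log(v'/v)\|_\infty$. In particular, $J_n$ and $J_n^{-1}$ are tight. Next, if $A,A'$ are positive definite $q\times q$ matrices with $e^{-\eta}A\le A'\le e^\eta A$, then
$$|A'^{1/2}A^{-1/2}-\mathrm{Id}|\le\sqrt q\,e^{\eta/2}(e^\eta-1).\tag{A.3}$$
Indeed, $N=A'^{1/2}A^{-1/2}-\mathrm{Id}$ solves $A'^{1/2}N+NA^{1/2}=A'^{1/2}D$, where $D=A'^{-1/2}(A'-A)A^{-1/2}$. In eigenbases of $A'$ on the left and of $A$ on the right, this gives $|N_{ij}|\le|D_{ij}|$. Comparing Frobenius norms proves (A.3).

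The key step is a bound on the curvature of (5) that holds for every point pattern. Let $\Pi_\psi$ be the probability measure proportional to $\exp\{\ell_n(\psi^\top y+g)\}\gamma(\mathrm dg)$.

**Lemma 2.** *The function $L_n$ is smooth and concave. For every $\psi$ and every bounded $f$,*
$$(1-\varepsilon)I_n(e^f)\le-\nabla^2L_n(\psi)\le(1+\varepsilon)I_n(e^f),$$
*where $\varepsilon=\int\big(e^{\|\psi^\top y+g-f\|_\infty}-1\big)\,\Pi_\psi(\mathrm dg)$.*

*Proof.* First suppose that $\mathcal H$ has finite dimension. Write $g_\zeta=\sum_i\zeta_ie_i$ and $F=\psi^\top y+\mathbb EG+g_\zeta$. Fix $u$, let $g_b$ attain the minimum in (6) for the weight $e^f$, and put $r=u^\top y-g_b$. The normal equations read
$$\theta_n\int rg_ae^f=a^\top b\quad\text{for all }a.$$
After a translation of $\zeta$, $\exp L_n(\psi+tu)$ is proportional to
$$\int\exp\{\ell_n(F+tr)-\tfrac12|\zeta-tb|^2\}\,\mathrm d\zeta.$$
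Differentiating twice at $t=0$ gives
$$-u^\top\nabla^2L_n(\psi)u=\mathbb E_\Pi\Big(\theta_n\int r^2e^F\Big)+|b|^2-\operatorname{Var}_\Pi T,$$
where $T=X_n(r)-\theta_n\int re^F+b^\top\zeta$.

The law of $\zeta$ under $\Pi_\psi$ has density proportional to $e^{-\Phi}$, with $a^\top\nabla^2\Phi\,a=|a|^2+\theta_n\int g_a^2e^F$. The inequality of Brascamp and Lieb (1976) states that, for such a strictly log-concave density,
$$\operatorname{Var}_\Pi T\le\mathbb E_\Pi\{\nabla T^\top(\nabla^2\Phi)^{-1}\nabla T\}.$$
By the normal equations, $a^\top\nabla T=\theta_n\int rg_a(e^f-e^F)$. The Cauchy–Schwarz inequality then gives
$$\operatorname{Var}_\Pi T\le\mathbb E_\Pi\,\theta_n\int r^2(e^f-e^F)^2e^{-F}.$$
With $\Delta=F-f$, we obtain
$$\theta_n\int r^2e^f\,\mathbb E_\Pi(1-e^{-\Delta})\le u^\top\{-\nabla^2L_n(\psi)-I_n(e^f)\}u\le\theta_n\int r^2e^f\,\mathbb E_\Pi(e^{\Delta}-1).$$
Since $\theta_n\int r^2e^f\le u^\top I_n(e^f)u$, the bound follows. The same computation with $b=0$ gives $\operatorname{Var}_\Pi T\le\mathbb E_\Pi\theta_n\int r^2e^F$, hence concavity.

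In general, truncate the series for $G$. The integrand in (5) and its derivatives in $\psi$ are bounded by $Ke^{K\|g\|_\infty}$. The partial sums are conditional expectations of $G$, so their exponential moments are uniformly bounded. Thus $L_n$, its first two derivatives and $\varepsilon$ converge as the truncation is removed. The minima in (6) converge by density. ∎

*Necessity of [G].* Suppose that $u^\top y=h\in\mathcal H$ almost everywhere, with $u\ne0$. The laws of $X_n$ at $\psi=0$ and $\psi=u$ have divergences at most $\|h\|_{\mathcal H}^2/2$, so they are mutually contiguous. Neither estimation nor selection can be consistent at both points. From now on, assume [G].

*Step 1: the information diverges.* Suppose that $u_n^\top I_nu_n$ is bounded along a subsequence of unit vectors $u_n\to u$. The minimizers in (6) are then bounded in $\mathcal H$ and converge in $L^2$ to $u^\top y$. A weak limit in $\mathcal H$ contradicts [G]. Hence $\nu_{\min}(I_n)\to\infty$.

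For bounded $t$, put $\delta=I_n^{-1/2}t$. Let $h_t$ be the minimizer in (6) for $u=\delta$ and $v=1$, and let $r_t=\delta^\top y-h_t$. Then
$$\theta_n\|r_t\|_2^2+\|h_t\|_{\mathcal H}^2=|t|^2.$$
As $\delta\to0$, the function $h_t$ tends to zero in $L^2$ and is bounded in $\mathcal H$. Compactness of the embedding gives $\|h_t\|_\infty+\|r_t\|_\infty\to0$, uniformly for bounded $t$.

*Step 2: contiguity.* Let $P_t$ be the law of $(G,X_n)$ at $\psi_0+\delta$. Let $P_t'$ be the law of $(G+h_t,X_n)$ under $P_t$. Under $P'_t$, given that the first coordinate is $g$, the intensity is $\theta_n\exp(\psi_0^\top y+g+r_t)$. By the chain rule, both divergences between $P_t'$ and $P_0$ are at most
$$\tfrac12\|h_t\|_{\mathcal H}^2+K\theta_n\|r_t\|_2^2\le K|t|^2.$$
These laws are therefore mutually contiguous along bounded sequences of $t$.

The likelihood ratio of $X_n$ is $Z_t=\exp\{L_n(\psi_0+\delta)-L_n(\psi_0)\}$. The same bounds show that, under $P_0$, $Z_t$ is uniformly integrable and $\log Z_t=O_P(1)$.

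*Step 3: recovering the field.* Under $P_0$, put $\bar G=\mathbb E(G\mid X_n)$, and let $G'$ be a conditionally independent copy of $G$ given $X_n$. For continuous $\varphi$,
$$\theta_n^{-1}X_n(\varphi)-\int\varphi\,e^{\psi_0^\top y+G}=o_P(1),$$
and the same holds with $G'$ in place of $G$. Letting $\varphi$ range over a countable dense set shows that every limit law of the tight pair $(G,G')$ is carried by the diagonal. Uniform integrability and Jensen's inequality give
$$\mathbb E_0\|G-\bar G\|_\infty\le\mathbb E_0\|G-G'\|_\infty\to0.$$
By Steps 1 and 2, the same statistic $\bar G$ satisfies $\|G-\bar G\|_\infty\to0$ in $P_t$-probability, uniformly for bounded $t$.

*Step 4: quadratic expansion.* Apply Lemma 2 at $\psi_0+\delta$ with $f=\psi_0^\top y+\bar G$, and call the error $\varepsilon(t)$. Under $P_t$, the conditional law of $G$ given $X_n$ is $\Pi_{\psi_0+\delta}$. For fixed $B$, therefore,
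$$\mathbb E_0\big[Z_t\,\varepsilon(t)\mathbf 1\{\|\bar G\|_\infty\le B\}\big]=\mathbb E_t\big[(e^{\|\delta^\top y+G-\bar G\|_\infty}-1)\mathbf 1\{\|\bar G\|_\infty\le B\}\big].$$
This tends to zero uniformly for bounded $t$, by Step 3 and the exponential moments of $\gamma$. Concavity gives $Z_{vt}\ge\min(1,Z_t)$ for $0\le v\le1$. Since $\|\bar G\|_\infty$ is tight under $P_0$,
$$\int_0^1\varepsilon(vt)\,\mathrm dv\le\max(1,Z_t^{-1})\int_0^1Z_{vt}\,\varepsilon(vt)\,\mathrm dv=o_P(1).$$
Step 3 also gives $I_n^{-1/2}I_n(e^f)I_n^{-1/2}=J_n+o_P(1)$. Taylor's formula with integral remainder now proves (8) for each $t$. Since $\log Z_t=O_P(1)$, it follows that $V_n=O_P(1)$.

To obtain uniformity, take a subsequence along which $(V_n,J_n)$ converges in law. By Skorokhod's representation, we may assume that $\log Z_t$ converges almost surely to a quadratic function at all rational $t$. For differentiable concave functions, this implies locally uniform convergence of the functions and their gradients (Rockafellar, 1970, Theorems 10.8 and 25.7). Hence (8) is locally uniform, and (A.1) holds with $U_n=\nabla L_n(\psi_0)$.

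*Step 5: the limit law.* We use a classical likelihood ratio argument (Le Cam and Yang, 2000). Put
$$C_n=A_{n,11}^{-1/2}(\mathrm{Id}_q,0)I_n^{1/2},\qquad Y_n=(G,J_n,C_n).$$
Since $C_nJ_nC_n^\top=\mathrm{Id}_q$, the sequence $Y_n$ is tight. It is a function of $G$ alone, so its law is the same under every $P_t$. Let $\bar Y_n$ be the statistic obtained by replacing $G$ with $\bar G$. By Step 3 and (A.3), $\bar Y_n-Y_n\to0$ in probability under each $P_t$.

Take a subsequence along which $(Y_n,V_n)\to(Y,V)$ in law under $P_0$, and write $Y=(G,J,C)$. For bounded continuous $\varphi$,
$$\mathbb E_0\{Z_t\varphi(\bar Y_n)\}=\mathbb E_t\varphi(\bar Y_n)\to\mathbb E\varphi(Y).$$
By (8) and uniform integrability, the left side tends to $\mathbb E\{\exp(t^\top V-\frac12t^\top Jt)\varphi(Y)\}$. Thus $\mathbb E(e^{t^\top V}\mid Y)=e^{t^\top Jt/2}$ for every $t$, which means that $V$ is $N(0,J)$ given $Y$. This proves (iii).

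It also shows that $A_{n,11}^{-1/2}U_{n,1}=C_nV_n$ converges, jointly with $G$, to a standard normal vector independent of $G$. Lemma 1 gives (i) and (ii).

Finally, suppose the law of $G$ has a density with respect to $\gamma$. All $o_P$ and $O_P$ statements in (A.1) persist. Approximating the density in $L^1(\gamma)$ by bounded continuous functions shows that the normal limit persists too. Lemma 1 applies again. ∎

### A.4. Proof of Theorem 3

Write $e^{G(s)}=e^{-\tau|s|^2}E(s)$, where
$$E(z)=\int e^{b^\top z}\mu(\mathrm db),\qquad\mu=\sum_i\omega_ie^{-\tau|c_i|^2}\delta_{2\tau c_i}.$$
We start with an identifiability property. Let $E,E'$ come from non-zero positive measures with Gaussian tails, so that they are entire functions bounded by $Ke^{K|z|^2}$. Let $T=u^\top y$. Then
$$e^{T-\sigma|s|^2}E=E'\ \text{on an open set, for some real }\sigma\quad\Longrightarrow\quad u=0.\tag{A.4}$$
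Indeed, the identity extends analytically. On each complex line $z=tv$ with $v$ real, $E'/E$ is a zero-free entire quotient of functions of finite order. By Hadamard's factorization theorem, it is the exponential of a polynomial. So $T(tv)$ is a polynomial that is bounded for real $t$, hence a constant. As $T$ has no constant term, $u=0$.

*Proof of (i).* Parametrize the field by $\tau$ and by the masses and positions of the atoms of $\mu$, ordered by first coordinate. Condition [C1] is clear.

If two parameters give the same intensity, (A.4) shows that they have the same $\psi$. Since $\log E(s)=O(1+|s|)$, they have the same $\tau$. They then have the same $\mu$, because distinct exponentials are linearly independent.

A linear relation between the components of $(y,\dot G_\xi)$, multiplied by $E$, takes the form
$$TE+\sum_i(\alpha_i+\beta_i^\top s+\sigma\mu_i|s|^2)e^{b_i^\top s}=0,$$
where $b_i$ and $\mu_i$ are the atoms and their masses. The exponents in $TE$ are the distinct non-real vectors $b_i+2\pi\mathrm ik$, $k\ne0$. Exponentials with distinct complex exponents are linearly independent over the polynomials, so all coefficients vanish. This proves [C2], and [C3] follows. ∎

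Part (ii) rests on a growth bound for measures with few atoms in each ball, in the spirit of super-resolution (Donoho, 1992). Write $\hat\nu(u)=\int e^{\mathrm iu^\top b}\nu(\mathrm db)$ for $u\in\mathbb R^d$.

**Lemma 3.** *Let $\nu$ be a signed measure with at most $e^{K_0N}$ atoms, at most $N$ of which lie in any unit ball, and no other mass. For $N$ large enough in terms of $d$ and $K_0$,*
$$\sup_{|u|\le N^6}|\hat\nu(u)|\le e^{KN\log N}\sup_{|u|\le N^5}|\hat\nu(u)|.$$

*Proof.* Link two atoms when their distance is less than $1/N$, and write $\nu=\sum_j\nu_j$ over the connected components. A connected set of $N+1$ atoms would fit in a unit ball. So each component has at most $N$ atoms and diameter less than one. Put $S=\max_j\sup_{|u|\le1}|\hat\nu_j(u)|$.

Turán's lemma (see Nazarov, 1993) concerns a sum $P$ of at most $N$ exponentials with purely imaginary exponents. For intervals $I'\subset I$, it states that $\sup_I|P|\le(K|I|/|I'|)^{N-1}\sup_{I'}|P|$. Applied on lines through the origin, it gives
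$$|\hat\nu_j(u)|\le\{K(1+|u|)\}^NS.\tag{A.5}$$

Fix $j$. Take the indicator of the $1/(2N)$-neighbourhood of the support of $\nu_j$. Convolve it with $k=2N+2d$ uniform densities on centred cubes of diameter $1/(4Nk)$. The resulting function equals one on that support and zero at every other atom. It can be written as $\int\varphi(u)e^{\mathrm iu^\top b}\mathrm du$, with
$$|\varphi(u)|\le K\min\{1,(KN^2/|u|)^k\}.$$
Therefore $\hat\nu_j(u_0)=\int\varphi(u)\hat\nu(u+u_0)\,\mathrm du$.

For $|u_0|\le1$, split this integral at $|u|=N^5-1$ and use (A.5) on the outer part. This yields
$$S\le KN^{2d}\sup_{|u|\le N^5}|\hat\nu(u)|+e^{K_0N}(K/N)^NS.$$
The last term is at most $S/2$ for large $N$. Summing (A.5) over $j$ finishes the proof. ∎

*Proof of (ii).* Let $\mathcal M_B$ be the set of pairs $(\psi,\mu)$, with $|\psi|\le B$ and $\mu$ positive and discrete, such that:

- $\int e^{|b|^2/B}\mu(\mathrm db)\le B$;
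- some atom has mass at least $1/B$;
- every unit ball, with centre $x$, contains at most $B\log(2+|x|)$ atoms.

These sets increase with $B$. By the Borel–Cantelli lemma, the true pair almost surely belongs to one of them. Define $\tilde\psi$ as in (3), with $\mathcal M_B$ in place of $\mathcal K_B$ and tolerance $\theta_n^{-1/2}\log\theta_n$. Searching in countable dense subsets makes the choice measurable.

By (A.2), applied given $G$, it suffices to prove the following claim. Fix $B$ and $\eta\in(0,1/4)$. If the normalized intensities of $(\psi,\mu),(\psi',\mu')\in\mathcal M_B$ differ by at most $\varepsilon$ in $\|\cdot\|_{-m}$, then, for small $\varepsilon$,
$$\delta:=|\psi-\psi'|\le2\varepsilon^{(1-\eta)^2}.\tag{A.6}$$

*Step 1: linearization.* Put $T=(\psi-\psi')^\top y$. The derivatives of any given order of both intensities are uniformly bounded. Sobolev interpolation, after a smooth cut-off, gives
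$$|e^TE-E'|\le K\varepsilon^{1-\eta}\quad\text{on }W'=[1/4,3/4]^d.$$
Weak compactness of the measures and (A.4) show that $\delta\to0$ uniformly as $\varepsilon\to0$.

Set $\varepsilon_1=\varepsilon^{1-\eta}+\delta^2$ and $R=\log(1/\varepsilon_1)$. The entire function $F=(1+T)E-E'$ satisfies $|F|\le K\varepsilon_1$ on $W'$ and $|F(z)|\le Ke^{K|z|^2}$ on $\mathbb C^d$.

*Step 2: extrapolation.* We use polynomial extrapolation, as in Demanet and Townsend (2019). Let $P$ be the Taylor polynomial of $F$ at zero of degree $D=\lceil3R/\log R\rceil$, and let $\varrho=(\log R)^7$. Cauchy's estimates at radius $\sqrt D$ give, for $|z|\le\varrho$,
$$|F(z)-P(z)|\le K(K\varrho/\sqrt D)^D=e^{-(3/2+o(1))R}.$$
Chebyshev's growth inequality for polynomials, applied in each variable, gives
$$|P(z)|\le(K\varrho)^{dD}\sup_{W'}|P|=e^{o(R)}\varepsilon_1.$$
Hence $|F(z)|\le\varepsilon_1^{1-\eta}$ for $|z|\le\varrho$, when $\varepsilon$ is small.

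Let $\nu$ be the restriction of $\mu'-\mu$ to $|b|\le\sqrt{BR}$. The discarded mass is at most $2B\varepsilon_1$. Lemma 3 applies to $\nu$ with $N=\lceil K\log R\rceil$. Evaluating $F$ at imaginary points gives
$$|\hat\nu(u)-T(\mathrm iu)\hat\mu(u)|\le K\varepsilon_1^{1-\eta},\qquad|u|\le N^6.\tag{A.7}$$

*Step 3: exponential growth.* We have $T(\mathrm iu)=\sum_kT_ke^{-2\pi k^\top u}$, summed over a fixed finite symmetric set of non-zero frequencies. Here $|T_k|=|T_{-k}|$ and $\kappa\delta\le\max_k|T_k|\le K\delta$. In particular,
$$\sup_{|u|\le N^5}|T(\mathrm iu)\hat\mu(u)|\le K\delta e^{KN^5}.\tag{A.8}$$

Fix a unit vector $v$ for which the numbers $k^\top v$ are distinct, and hence non-zero. Two terms of $T(\mathrm itv)$ have comparable moduli only on an interval of bounded length. Outside a set of $t$ of length at most $K$, the largest term therefore dominates, and $|T(\mathrm itv)|\ge\kappa\delta e^{\kappa|t|}$.

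On the other hand, with $L=N^6$, positivity of the Fejér kernel and the atom of mass at least $1/B$ give
$$\frac1L\int_{-L}^L\Big(1-\frac{|t|}L\Big)|\hat\mu(tv)|^2\,\mathrm dt\ge B^{-2}.$$
Since $|\hat\mu|\le B$, we have $|\hat\mu(tv)|\ge1/(2B)$ on a subset of $[-L,L]$ of length at least $\kappa L$. For large $L$, this subset contains a point with $|t|\ge\kappa L/4$ outside the exceptional set. Thus
$$\sup_{|u|\le N^6}|T(\mathrm iu)\hat\mu(u)|\ge\kappa\delta e^{\kappa N^6}.\tag{A.9}$$

Lemma 3 and (A.7)–(A.9) give
$$\kappa\delta e^{\kappa N^6}\le Ke^{KN\log N}\big(\delta e^{KN^5}+\varepsilon_1^{1-\eta}\big).$$
For large $N$, this forces $\delta\le\varepsilon_1^{1-\eta}\le\varepsilon^{(1-\eta)^2}+\delta^{2-2\eta}$. Since $\delta\to0$, (A.6) follows. ∎
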